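\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\T}{\mathrm{T}}
\DeclareMathOperator*{\argmax}{argmax}

\title{Bayesian Optimization with Safety Constraints:\\ A Short Proof of Safety and Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safe Bayesian optimization tunes the parameters of a system through experiments, none of which may violate a set of unknown constraints. The main theorem of Berkenkamp, Krause, and Schoellig states that their algorithm, \textsc{SafeOpt-MC}, is safe and comes within $\epsilon$ of the safely reachable optimum after an explicit number of experiments. Its proof divides the run into blocks and searches for one in which the safe set stops growing. We give a direct proof that needs neither step. Every iteration with confidence width at most $\epsilon$ advances the safe set by a full step of the reachability operator, and few iterations have larger width. This yields the original bound with the original constant, and also a bound in which the costs of learning and of expansion are added rather than multiplied. We prove the Gaussian process estimates that we use. Doing so reveals that the printed confidence scaling is valid exactly when the noise parameter satisfies $\sigma^2\ge 1/8$. Below this level we give a counterexample, and the same proof establishes the theorem with a corrected scaling.
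\end{abstract}

\section{Introduction}

An algorithm that experiments on a physical system has to certify a parameter as safe before trying it. It must therefore enlarge the certified region and optimize within it at the same time. \textsc{SafeOpt} \citep{Sui} does so for one unknown function, and \textsc{SafeOpt-MC} \citep{BKS} for an objective with several separate constraints. In this paper, we give a short proof of the safety and optimality theorem for \textsc{SafeOpt-MC}.

\paragraph{Related work}
The proof of \citet{BKS} follows that of \citet{Sui}. While the safe set is constant, the sets of candidate parameters are nested, so their largest confidence width decreases and falls below $\epsilon$ after a block of iterations. A pigeonhole argument finds a block during which the safe set is constant, and arguments by contradiction show that exploration is then complete. This takes nine lemmas and four corollaries, in addition to a confidence bound and a variance bound that are quoted from the literature.

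Later analyses keep much of this structure. \citet{Tokmak} use the same proof for other noise models. \citet{Baumann} replace the Gaussian process (GP) by a Nadaraya--Watson estimator, and prove optimality once the widths are small and the safe set has stopped growing. In reinforcement learning, \citet{As} compare against the set reachable in $H$ expansions, as we do in Theorem~\ref{thm:add}. They spend a block of episodes on each expansion, which multiplies their bound by $H+1$.

The closest work to our counting argument is that of \citet[Theorem~1]{Prajapat}, who sum squared widths to bound the number of samples of width at least $\epsilon$. Such counts are also familiar from linear bandits \citep[Exercise~19.3]{LS}. The bound of Prajapat et al.\ is free of the size of the domain, but concerns a different algorithm and a different reachable set, defined through paths in a continuous domain.

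The two GP estimates that we need are known, and so are their proofs. The confidence bound is due to \citet{APS} and uses the method of mixtures \citep{PKL}. The variance bound is due to \citet[Lemmas~5.3 and~5.4]{Srinivas}. \citet{Fiedler} discuss how confidence bounds depend on the noise variance of the GP model, and note that the bound of \citet{CG} requires this variance to be at least one.

\paragraph{Our contributions}
We replace the block analysis by one lemma about a single iteration, Lemma~\ref{lem:step}. Its two ingredients, that certain parameters are expanders and that the best safe parameter is a potential maximizer, already occur in the proofs of \citet{Sui} and \citet{BKS}. Our point is that they give progress at \emph{every} iteration of small width, whether or not the safe set is changing, and that this progress is never lost. It is then enough to count such iterations. We need no block lengths, no nesting of candidate sets, no upper bound on the safe set, and no time at which it stops growing. The argument also gives a sharper, additive bound. Separately, we determine the noise levels for which the printed confidence scaling is valid.

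Sections~\ref{sec:problem} and~\ref{sec:background} fix the setting. Section~\ref{sec:alg} states the algorithm and the results, and Section~\ref{sec:conclusion} concludes. All proofs are in Section~\ref{sec:proofs}.

\section{Problem Statement}\label{sec:problem}

Let $\A\subset\mathbb{R}^d$ be a finite set of parameters and $\|\cdot\|$ a norm. The performance $f$ and the constraints $g_1,\dots,g_q$ are unknown real functions on $\A$. A parameter $a$ is \emph{safe} if $g_i(a)\ge0$ for every $i\in\I_g=\{1,\dots,q\}$. Put $\I=\{0\}\cup\I_g$, $m=|\I|$, and $\X=\A\times\I$, and define $h$ on $\X$ by $h(a,0)=f(a)$ and $h(a,i)=g_i(a)$ for $i\in\I_g$. At iteration $n$, the algorithm picks $a_n$ and observes $h(a_n,i)+\omega_{n,i}$ for each $i\in\I$.

\begin{assumption}\label{as}
\leavevmode
\begin{enumerate}
\item[(a)] The function $h$ has norm at most $B$ in the reproducing kernel Hilbert space (RKHS) of a nonzero kernel $k$ on $\X$ with $k(x,x)\le1$.
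\item[(b)] Each $g_i$ is $L$-Lipschitz, and a nonempty set $S_0$ of safe parameters is given.
\item[(c)] The noise is $\sigma$-sub-Gaussian with $\sigma>0$: conditionally on $a_1,\dots,a_n$ and on the noise variables that precede it in lexicographic order, $\omega_{n,i}$ satisfies $\mathbb{E}\,e^{s\omega_{n,i}}\le e^{\sigma^2s^2/2}$ for all real $s$.
\end{enumerate}
\end{assumption}

This is the setting of \citet{BKS}, and it is in force throughout. They use the normalization $k(x,x)\le1$ implicitly, through Lemma~5.4 of \citet{Srinivas}. Section~\ref{sec:counter} shows that it cannot be omitted.

The benchmark is defined by the reachability operator
\begin{equation}\label{eq:R}
R_\epsilon(S)=S\cup\bigl\{b\in\A : \forall i\in\I_g\ \exists a\in S,\ g_i(a)-\epsilon\ge L\|a-b\|\bigr\},
\end{equation}
which is increasing in $S$ and decreasing in $\epsilon$. Write $R^j_\epsilon$ for its $j$th iterate, with $R_\epsilon^0(S)=S$, and set
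\[
\bar R_\epsilon(S_0)=\bigcup_{j\ge0}R^j_\epsilon(S_0),\qquad f^*_\epsilon=\max_{a\in\bar R_\epsilon(S_0)}f(a).
\]
The task is to find a parameter of performance at least $f_\epsilon^*-\epsilon$ using safe evaluations only.

\section{Background}\label{sec:background}

\subsection{Gaussian Processes}

After $n$ iterations, let $y_n$ be the vector of the $mn$ observations, $K_n$ the kernel matrix of their locations, and $k_n(x)$ the vector of kernel values between these locations and $x\in\X$. The GP posterior has mean and variance
\[
\mu_n(x)=k_n(x)^\T(K_n+\sigma^2I)^{-1}y_n,\qquad
\sigma_n^2(x)=k(x,x)-k_n(x)^\T(K_n+\sigma^2I)^{-1}k_n(x),
\]
with $\mu_0=0$ and $\sigma_0^2(x)=k(x,x)$. The information capacity is
\[
\gamma_n=\max_{|D|\le n}\ \tfrac12\ln\det(I+\sigma^{-2}K_D),
\]
where $D$ ranges over lists of measurement locations in $\X$, repetitions allowed, and $K_D$ is the kernel matrix of $D$. It is nondecreasing, $\gamma_0=0$, and $\gamma_n=O(\ln n)$ because $\X$ is finite.

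\subsection{Confidence Intervals}

For $\delta\in(0,1)$ and a constant $c>0$, define the nondecreasing scaling factors
\begin{equation}\label{eq:beta}
\beta_n^{1/2}=B+c\sqrt{\gamma_{m(n-1)}+1+\ln(1/\delta)}.
\end{equation}
\citet{BKS} take $c=4\sigma$. Let $\Ev$ be the event that
\[
|h(x)-\mu_{n-1}(x)|\le\beta_n^{1/2}\sigma_{n-1}(x)\quad\text{for all }n\ge1\text{ and }x\in\X.
\]
The GP enters the analysis through two standard estimates.

\begin{lemma}[after \citealp{APS}]\label{lem:conf}
If $c\ge\sqrt2$, then $\mathbb{P}(\Ev)\ge1-\delta$.
\end{lemma}

\begin{lemma}[after \citealp{Srinivas}]\label{lem:var}
Let $C_1=8/\ln(1+\sigma^{-2})$. Every sequence $a_1,\dots,a_N$ in $\A$ satisfies
\[
4\sum_{n=1}^N\max_{i\in\I}\sigma_{n-1}^2(a_n,i)\le C_1\gamma_{mN}.
\]
\end{lemma}

\section{\textsc{SafeOpt-MC}}\label{sec:alg}

\subsection{The Algorithm}

The algorithm intersects successive confidence intervals. Initially $u_0^i(a)=\infty$, while $l_0^i(a)=0$ for $(a,i)\in S_0\times\I_g$ and $l_0^i(a)=-\infty$ otherwise. For $n\ge1$,
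\begin{align*}
l_n^i(a)&=\max\{l_{n-1}^i(a),\ \mu_{n-1}(a,i)-\beta_n^{1/2}\sigma_{n-1}(a,i)\},\\
u_n^i(a)&=\min\{u_{n-1}^i(a),\ \mu_{n-1}(a,i)+\beta_n^{1/2}\sigma_{n-1}(a,i)\}.
\end{align*}
The safe set, the potential maximizers, and the expanders are
\begin{align}
S_n&=\{b\in\A:\forall i\in\I_g\ \exists a\in S_{n-1},\ l_n^i(a)\ge L\|a-b\|\},\label{eq:S}\\
M_n&=\{a\in S_n: u_n^0(a)\ge\textstyle\max_{b\in S_n}l_n^0(b)\},\notag\\
G_n&=\{a\in S_n:\exists b\in\A\setminus S_n\ \exists i\in\I_g,\ u_n^i(a)\ge L\|a-b\|\}.\notag
\end{align}
With the width $w_n(a)=\max_{i\in\I}\bigl(u_n^i(a)-l_n^i(a)\bigr)$, the evaluated parameter and the reported estimate are
\[
a_n\in\argmax_{a\in G_n\cup M_n}w_n(a),\qquad \hat a_n\in\argmax_{a\in S_n}l_n^0(a).
\]
Ties are broken arbitrarily. If an interval becomes empty, which cannot happen on $\Ev$, we let the algorithm evaluate a fixed element of $S_0$ from then on.\footnote{Two details of the original description can be read in a second way. Its pseudocode gives $G_n=S_n$, and our proofs apply to that version unchanged. Its initialization can be read as also setting $l_0^0=0$ on $S_0$. This is a valid lower bound only if $f\ge0$ on $S_0$, and in that case the proofs are again unchanged.}

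\subsection{Theoretical Results}

The following is the main theorem of \citet{BKS}, with the constant $c$ left free.

\begin{theorem}\label{thm:main}
Let $\epsilon>0$ and $\delta\in(0,1)$, and let $n^*$ be the least positive integer with
\begin{equation}\label{eq:nstar}
\frac{n^*}{\beta_{n^*}\gamma_{mn^*}}\ge\frac{C_1\bigl(|\bar R_0(S_0)|+1\bigr)}{\epsilon^2}.
\end{equation}
For every $c>0$, both of the following hold on $\Ev$.
\begin{enumerate}
\item Safety: $g_i(a_n)\ge0$ for all $n\ge1$ and $i\in\I_g$.
\item Optimality: $f(\hat a_n)\ge f_\epsilon^*-\epsilon$ for all $n\ge n^*$.
\end{enumerate}
If $c\ge\sqrt2$, they therefore hold together with probability at least $1-\delta$.
\end{theorem}

We deduce optimality from a bound in which the number of expansions is an additive term. Put
\[
W_N=C_1\beta_N\gamma_{mN}/\epsilon^2,
\]
so that \eqref{eq:nstar} reads $n^*\ge W_{n^*}\bigl(|\bar R_0(S_0)|+1\bigr)$.

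\begin{theorem}\label{thm:add}
Let $H\ge0$ and $N\ge1$ be integers with $N>W_N+H$. On $\Ev$,
\[
f(\hat a_n)\ge\max_{a\in R_\epsilon^H(S_0)}f(a)-\epsilon\qquad\text{for all }n\ge N.
\]
\end{theorem}

The idea is that at most $W_N$ of the first $N$ iterations have $w_n(a_n)>\epsilon$. Of the remaining ones, the first $H$ carry the safe set past $R^H_\epsilon(S_0)$, and the next identifies a near-optimal parameter. They need not be consecutive.

\subsection{Choice of the Scaling Factor}

For $\sigma^2\ge1/8$, the choice $c=4\sigma$ satisfies $c\ge\sqrt2$, and Theorem~\ref{thm:main} gives the printed statement. For smaller $\sigma$, it still gives what the original argument derives, namely both conclusions on $\Ev$. The original takes the bound $\mathbb{P}(\Ev)\ge1-\delta$ from \citet{CG}, whose result does not cover a GP with small noise variance. No other argument can close this gap.

\begin{proposition}\label{prop}
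For every $\sigma>0$ and $0<c<\sqrt2$, there is a problem satisfying Assumption~\ref{as} on which, for all sufficiently small $\delta$, the parameter $a_2$ is unsafe with probability greater than $\delta$.
\end{proposition}

Thus we prove the printed theorem at every noise level at which it is true. With $c=\max\{4\sigma,\sqrt2\}$ it holds at all noise levels, and no smaller increase of $c$ suffices.

\section{Conclusion and Future Work}\label{sec:conclusion}

The guarantees of \textsc{SafeOpt-MC} follow from a statement about one iteration and a count of the iterations to which it applies. The proof charges the information capacity once for the whole run, rather than once for each expansion. It would be interesting to see whether the block analyses for safe exploration of dynamical systems, where one must also be able to reach a state and return from it, can be shortened in the same way.

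\section{Proofs}\label{sec:proofs}

Besides elementary linear algebra and probability, we use only the inequality of \citet{Ville}: a nonnegative supermartingale $(Z_n)$ with $Z_0=1$ satisfies $\mathbb{P}(\exists n: Z_n\ge1/\delta)\le\delta$. A reader who knows Lemmas~\ref{lem:conf} and~\ref{lem:var} will find the whole proof of the theorems in Section~\ref{sec:core}.

\subsection{The Two Standard Estimates}

Since $\X$ is finite, the RKHS is a Euclidean space. Thus $k(x,x')=\phi(x)^\T\phi(x')$ and $h(x)=\phi(x)^\T\theta$ for some vectors $\phi(x)$ and $\theta$ with $\theta^\T\theta\le B^2$. Define
\[
V_n=I+\sigma^{-2}\sum_{t\le n,\,i\in\I}\phi(a_t,i)\phi(a_t,i)^\T,\qquad
\xi_n=\sigma^{-2}\sum_{t\le n,\,i\in\I}\omega_{t,i}\,\phi(a_t,i).
\]
If $\Phi$ has the rows $\phi(a_t,i)^\T$, then $K_n=\Phi\Phi^\T$ and $V_n=I+\sigma^{-2}\Phi^\T\Phi$. The identities $\Phi^\T(K_n+\sigma^2I)^{-1}=\sigma^{-2}V_n^{-1}\Phi^\T$ and $\det V_n=\det(I+\sigma^{-2}K_n)$ give
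\begin{equation}\label{eq:feat}
\mu_n(x)-h(x)=\phi(x)^\T V_n^{-1}(\xi_n-\theta),\quad
\sigma_n^2(x)=\phi(x)^\T V_n^{-1}\phi(x),\quad
\ln\det V_n\le2\gamma_{mn}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:conf}]
For a fixed vector $z$, the process $\exp\bigl(z^\T\xi_n-\frac12z^\T(V_n-I)z\bigr)$ is a product of factors $\exp(s\omega_{t,i}-\sigma^2s^2/2)$ with $s=\sigma^{-2}z^\T\phi(a_t,i)$. By Assumption~\ref{as}(c), it is a supermartingale starting at $1$. So is its average over a standard Gaussian $z$, which equals $(\det V_n)^{-1/2}\exp\bigl(\frac12\xi_n^\T V_n^{-1}\xi_n\bigr)$. By Ville's inequality and \eqref{eq:feat}, with probability at least $1-\delta$,
\[
\xi_n^\T V_n^{-1}\xi_n\le2\gamma_{mn}+2\ln(1/\delta)\qquad\text{for all }n\ge0.
\]
Also $\theta^\T V_n^{-1}\theta\le B^2$, since $V_n\succeq I$. The Cauchy--Schwarz inequality in \eqref{eq:feat} now gives
\[
|\mu_n(x)-h(x)|\le\Bigl(B+\sqrt{2\gamma_{mn}+2\ln(1/\delta)}\Bigr)\sigma_n(x)\le\beta_{n+1}^{1/2}\sigma_n(x).\qedhere
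\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
Let $v_n=\max_i\sigma_{n-1}^2(a_n,i)\in[0,1]$, and let $\varphi=\phi(a_n,i)$ for a maximizing $i$. Since $V_n\succeq V_{n-1}+\sigma^{-2}\varphi\varphi^\T$, the rank-one determinant formula and the concavity of the logarithm give
\[
\ln\det V_n-\ln\det V_{n-1}\ge\ln(1+\sigma^{-2}v_n)\ge v_n\ln(1+\sigma^{-2}).
\]
Sum over $n\le N$ and use $\ln\det V_N\le2\gamma_{mN}$.
\end{proof}

\subsection{Safety and Optimality}\label{sec:core}

Throughout this subsection we work on $\Ev$, where $l_n^i(a)\le h(a,i)\le u_n^i(a)$ for all $n$, $a$, and $i$.

The lower bounds are nondecreasing in $n$ by definition. So are the safe sets: $S_0\subseteq S_1$ because $l_1^i\ge0$ on $S_0$ for $i\in\I_g$, and $S_{n-1}\subseteq S_n$ implies $S_n\subseteq S_{n+1}$ by \eqref{eq:S}. Hence $l_n^0(\hat a_n)=\max_{S_n}l_n^0$ is nondecreasing as well.

Call iteration $n$ \emph{narrow} if $w_n(a_n)\le\epsilon$. One such iteration makes progress on both expansion and optimization.

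\begin{lemma}\label{lem:step}
If iteration $n$ is narrow, then
\[
R_\epsilon(S_n)\subseteq S_{n+1}\qquad\text{and}\qquad l_n^0(\hat a_n)\ge\max_{a\in S_n}f(a)-\epsilon.
\]
\end{lemma}

\begin{proof}
Since $a_n$ has the largest width in $G_n\cup M_n$,
\begin{equation}\label{eq:tight}
l_n^i(a)\ge h(a,i)-\epsilon\qquad\text{for all }a\in G_n\cup M_n\text{ and }i\in\I.
\end{equation}
Let $b\in R_\epsilon(S_n)\setminus S_n$ and $i\in\I_g$. By \eqref{eq:R}, some $a\in S_n$ has $g_i(a)-\epsilon\ge L\|a-b\|$. As $u_n^i(a)\ge g_i(a)$, this $a$ lies in $G_n$, so \eqref{eq:tight} gives $l_{n+1}^i(a)\ge l_n^i(a)\ge L\|a-b\|$. Since $i$ was arbitrary, $b\in S_{n+1}$.

Next, let $a$ maximize $f$ on $S_n$. Then $u_n^0(a)\ge f(a)\ge f(\hat a_n)\ge l_n^0(\hat a_n)$, so $a\in M_n$. Now \eqref{eq:tight} gives $l_n^0(\hat a_n)\ge l_n^0(a)\ge f(a)-\epsilon$.
\end{proof}

It remains to count the narrow iterations.

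\begin{proof}[Proof of Theorem~\ref{thm:add}]
For $n\le N$ we have $0\le w_n(a_n)\le2\beta_N^{1/2}\max_i\sigma_{n-1}(a_n,i)$, so Lemma~\ref{lem:var} gives $\sum_{n\le N}w_n(a_n)^2\le\epsilon^2W_N$. At most $W_N$ of the first $N$ iterations therefore fail to be narrow. As $N-W_N>H$, there are narrow iterations $n_0<\dots<n_H\le N$.

We have $S_0\subseteq S_{n_0}$, and $R_\epsilon(S_{n_j})\subseteq S_{n_j+1}\subseteq S_{n_{j+1}}$ for $j<H$ by Lemma~\ref{lem:step}. Since $R_\epsilon$ is increasing, $R_\epsilon^H(S_0)\subseteq S_{n_H}$. For $n\ge N$, the second claim of Lemma~\ref{lem:step} gives
\[
f(\hat a_n)\ge l_n^0(\hat a_n)\ge l_{n_H}^0(\hat a_{n_H})\ge\max_{a\in R_\epsilon^H(S_0)}f(a)-\epsilon.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Safety.} Let $i\in\I_g$. Since $a_n\in S_n$, some $a$ satisfies $l_n^i(a)\ge L\|a-a_n\|$. Then $g_i(a_n)\ge g_i(a)-L\|a-a_n\|\ge g_i(a)-l_n^i(a)\ge0$.

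\emph{Optimality.} Put $r=|\bar R_0(S_0)|$ and $W=W_{n^*}$. The sets $R^j_\epsilon(S_0)$ are nonempty subsets of $\bar R_0(S_0)$ and grow strictly until they become constant, so $R_\epsilon^{r-1}(S_0)=\bar R_\epsilon(S_0)$. If $W\ge1$, then $n^*\ge W(r+1)\ge W+r$, and Theorem~\ref{thm:add} with $N=n^*$ and $H=r-1$ is the claim.

If $W<1$, every parameter is $\epsilon$-optimal. Indeed, for any $a\in\A$, apply Lemma~\ref{lem:var} to a sequence of length $n^*$ that starts at $a$, and keep only the first term. Together with the Cauchy--Schwarz inequality and $B^2\le\beta_{n^*}$, this gives
\[
4f(a)^2\le4B^2\sigma_0^2(a,0)\le C_1\beta_{n^*}\gamma_{mn^*}=\epsilon^2W<\epsilon^2.
\]
Hence any two values of $f$ differ by less than $\epsilon$.

The final assertion of the theorem follows from Lemma~\ref{lem:conf}.
\end{proof}

\subsection{Necessity of the Conditions}\label{sec:counter}

The two examples below are not part of the proof above. They show that the conditions on $c$ and $k$ are needed.

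\begin{proof}[Proof of Proposition~\ref{prop}]
Choose $m\ge2$ so large that $\alpha=\frac{c^2}{2}(1+\sigma^2/m)<1$. Take $q=m-1$, $\A=\{0,1\}$, $S_0=\{0\}$, and
\[
k((a,i),(b,j))=ab+(1-a)(1-b),\qquad h(a,i)=-a,\qquad B=L=1,
\]
with independent $\mathcal{N}(0,\sigma^2)$ noise. Assumption~\ref{as} holds, and the parameter $1$ is unsafe.

We have $S_1=\{0\}$ and $a_1=0$. The first $m$ observations leave the posterior at the parameter $1$ unchanged. At the parameter $0$, for every $i$, they give
\[
\sigma_1^2(0,i)=s^2:=\frac{\sigma^2}{m+\sigma^2},\qquad
\mu_1(0,i)=Y:=\frac{\sum_j\omega_{1,j}}{m+\sigma^2}\sim\mathcal{N}\Bigl(0,\frac{s^2}{1+\sigma^2/m}\Bigr).
\]
Let $\delta$ be small enough that $\beta_1^{1/2}\ge2$, and let $F$ be the event $1\le Y-s\beta_2^{1/2}\le2$. On $F$, each $[l_2^i(0),u_2^i(0)]$ is a nonempty subinterval of $[1,\beta_1^{1/2}]$, whereas $[l_2^i(1),u_2^i(1)]=[-\beta_1^{1/2},\beta_1^{1/2}]$. Hence $1\in S_2$, $1\in M_2$, and $w_2(1)>w_2(0)$, which forces $a_2=1$.

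The probability of $F$ is at least the density of $Y$ at $s\beta_2^{1/2}+2$. As $\delta\to0$, we have $\beta_2=(c^2+o(1))\ln(1/\delta)$, so this density is $\delta^{\alpha+o(1)}$. Since $\alpha<1$, it exceeds $\delta$ for all sufficiently small $\delta$.
\end{proof}

Finally, suppose that the condition $k(x,x)\le1$ were dropped. Take $q=1$, $\A=S_0=\{0,1\}$, and let the kernel matrix on $\X$ be $\kappa^2I$. Let $g_1=0$, $f(0)=-f(1)=\pm\kappa/2$, $B=1$, $L=\kappa$, and $\epsilon=\kappa/2$. Since $\gamma_2=O(\ln\kappa)$, condition \eqref{eq:nstar} gives $n^*=1$ for large $\kappa$. But $\hat a_1$ is chosen before any observation, so for one of the two signs it fails to be $\epsilon$-optimal with probability at least $1/2$.

\end{document}
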